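# Design-based Supervised Learning with Many Fixed Effects: Root-n Inference for Nonlinear Models on Dense Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Design-based supervised learning (DSL) corrects errors in automated text annotations with a sample of expert labels. Its theory holds the number of parameters fixed, yet a panel regression can have far more fixed effects than there are expert labels. We add a correction to DSL that is computed from small random sub-panels. It applies to smooth models whose curvature in the fixed effects is bounded above and below, including logistic and Poisson regression with a bounded fitted index. The panel may have any fixed number of dimensions, and its empty cells must satisfy a density condition. With $n$ expert labels in expectation and arbitrary predictions that are wrong on a fraction $\rho$ of documents, we estimate the full-corpus coefficient with mean squared error at most $C\rho/n$. The constant does not depend on the number of fixed effects, and the rate is optimal when $n\rho\ge1$. Under a variance condition, the estimator is asymptotically normal with consistent standard errors. For the same models on arbitrary sparse two-way designs, any fixed accuracy needs only polylogarithmically many labels in the number of fixed effects.

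## 1 Introduction

Text-based variables are often analyzed in panels. Advertisements are indexed by candidate and week, and diplomatic statements by sender, receiver and year. The usual regression has fixed effects along these dimensions, and binary or count outcomes call for a nonlinear link. When a large language model (LLM) supplies the annotations, its errors affect every one of these fixed effects.

Egami, Hinck, Stewart, and Wei (2024) propose DSL to remove the bias from such errors. Their Proposition 1 gives consistency and asymptotic normality for convex estimation problems, with arbitrary prediction errors, when documents are sampled for expert coding with known probabilities. That result concerns a parameter of fixed dimension. It does not cover a panel with a million rows and a thousand expert labels, where most rows are never read by an expert.

We extend the result to this regime. Theorem 1 gives root-$n$ inference for the coefficient that full expert coding would produce, with no restriction on the number of fixed effects. It covers smooth nonlinear models with bounded curvature on dense panels of any fixed order, and any subset of the variables may be text-based. Without fixed effects, our estimator is DSL. We also show that the sampling design has to change, because with independently sampled documents no estimator has such a guarantee. Theorem 2 removes the density condition for two-way designs, at the price of a slower rate.

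### Preview of the Method

We fit the fixed effects to the predicted labels and apply DSL with those effects held in place. The remaining bias comes from having used the wrong fixed effects. To estimate it, experts code random sub-panels, and a jackknife is applied to each. The sub-panel size is random, with a distribution that makes the correction exactly unbiased. Each correction is bounded and, in a $K$-dimensional panel, costs at most $K+2$ labels on average.

### Related Literature

Prediction-powered inference (Angelopoulos et al. 2023) and its extension to imputed covariates and cluster sampling (Kluger et al. 2025) have fixed-dimensional targets. The closest work on panels is linear. Nejatbakhsh et al. (2026) validate whole firms in short panels, and "AI-Generated Regressors in Two-Way Fixed Effects Panels" (2026) develops validation-based inference for the two-way within estimator. Higher-order debiasing lets the dimension $d$ grow, up to $d^{3/2}\lesssim n$ for Z-estimators (Lin et al. 2024) and $d\log^2 n=o(n)$ for linear projections (Chang and Kuchibhotla 2026). To our knowledge, no earlier result gives root-$n$ inference for nonlinear fixed-effects models when every dimension of the panel may exceed the label budget.

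Several of our tools have precedents. Jackknife corrections for nonlinear panels are due to Hahn and Newey (2004), Dhaene and Jochmans (2015), and Fernández-Val and Weidner (2016). Randomizing the sample size to remove bias comes from Rhee and Glynn (2015) and Blanchet and Glynn (2015), and Lemaire and Pagès (2017) combine multilevel sampling with extrapolation. Nacu and Peres (2005) construct bounded unbiased estimators for smooth functions of a coin's bias. Chassagneux, Szpruch, and Tse (2022) expand the bias of smooth functionals of empirical measures. Sampling subarrays is standard in property testing (Goldreich, Goldwasser, and Ron 1998), and Carlier and Laborde (2020) prove sup-norm smoothness for the related Schrödinger system. Our technical contributions are size-free smoothness bounds for general fixed effects (Lemmas 1 and 2) and a bounded unbiased jackknife for arrays (Lemma 3).

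### Roadmap

Section 2 defines the problem and gives lower bounds. Section 3 presents the method and its guarantees, and Section 4 discusses its use and limitations. All proofs are in the Appendix.

## 2 Predicted Text Labels in Fixed-Effects Analyses

### 2.1 Setup and Quantity of Interest

A panel is a finite array $\Omega=\Omega_1\times\cdots\times\Omega_K$ with known positive probability weights $\mu=\mu_1\otimes\cdots\otimes\mu_K$, usually uniform. We write $\mu(f)=\sum_\omega\mu(\omega)f(\omega)$. The known indicator $o(\omega)$ equals one if cell $\omega$ holds a document and zero if it is empty. A nonempty cell has a record $D_\omega$, which one expert label reveals, and a prediction $\widehat D_\omega$. Let $\rho$ be the $\mu$-mass of cells with $\widehat D_\omega\ne D_\omega$. The corpus is fixed, and all randomness comes from sampling.

The fixed effects are specified by a family $\mathcal U$ of proper subsets of $\{1,\dots,K\}$ that is closed under taking subsets. Let $\mathcal A$ be the span of the functions on $\Omega$ that depend only on the coordinates in some $U\in\mathcal U$. Two-way effects correspond to $K=2$ and $\mathcal U=\{\emptyset,\{1\},\{2\}\}$. Taking $K=3$ and all proper subsets gives sender-year, receiver-year and pair effects. If $\mathcal U$ is empty, there are no fixed effects.

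The model consists of a scalar score $s(D,a;\beta)$ for the fixed effects and a moment $m(D,a;\beta)\in\mathbb R^p$ for the coefficients. For a loss function, these are its derivatives in $a$ and in $\beta$. Define $a_\beta\in\mathcal A$ and the profiled moment $\Psi$ by
$$
\mu\big(o\,s(D,a_\beta;\beta)\,g\big)=0\quad\text{for all }g\in\mathcal A,\qquad \Psi(\beta)=\mu\big(o\,m(D,a_\beta;\beta)\big).
$$
The quantity of interest is the root $\beta^*$ of $\Psi$. It is the coefficient we would report if experts coded every document.

### 2.2 The Limits of Independent Sampling

**Proposition 1.** *There is a universal $c_0>0$ for which the following hold.*

*(a) Consider logistic regression with a text-based outcome and row effects, on a complete panel with an even number $I$ of rows and any multiple of 20 columns. Suppose documents are sampled independently, with prespecified probabilities that sum to $n\le\sqrt I/2$. Then every estimator has worst-case mean squared error at least $c_0$, even over panels whose fitted index is bounded by a universal constant.*

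*(b) Let $\rho\le1/2$ and $n\ge1/\rho$. Every procedure that uses at most $n$ labels in expectation, even adaptively, has worst-case mean squared error at least $c_0\rho/n$ for a category proportion, over corpora with error rate at most $\rho$.*

Part (a) shows that labels must be collected in related groups. Part (b) is the standard parametric bound, and it is the rate we will attain.

## 3 Sub-panel DSL

### 3.1 Overview

> **Sub-panel DSL Estimator**
>
> **Step 1:** Predict all labels and fit the fixed effects to the predictions.
>
> **Step 2:** Sample individual documents for expert coding.
>
> **Step 3:** Sample small sub-panels for expert coding.
>
> **Step 4:** Add the sub-panel correction to the DSL moment and solve for $\beta$.

### 3.2 Assumptions

Fix $L\ge1$ and a closed cube $\Theta\subset\mathbb R^p$. Throughout, $C$ denotes constants that depend only on $K$, $p$, $L$ and $\Theta$.

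**Assumption 1 (Design-based Sampling).** The predictions are fixed before Steps 2 and 3. In Step 2, cells are sampled independently with known probabilities $\pi_\omega\ge\min\{1,n\mu(\omega)/2\}$. Step 3 is carried out independently, as described in Section 3.3.

**Assumption 2 (Regular Model).** Conditions (a) and (b) hold for every true or predicted record.

(a) $1/L\le\partial s/\partial a\le L$ on $\mathbb R\times\Theta$.

(b) $s$ and $m$ are $q=2K+p+3$ times continuously differentiable in $(a,\beta)$ on a neighborhood of $\mathbb R\times\Theta$. On $\mathbb R\times\Theta$, their derivatives of orders $1$ to $q$ are bounded by $L$, as are their values at $a=0$.

(c) $\Psi(\beta^*)=0$, the ball of radius $1/L$ about $\beta^*$ lies in $\Theta$, and $\|\Psi(\beta)\|\ge\|\beta-\beta^*\|/L$ on $\Theta$.

Appendix A.5 verifies this assumption for linear, logistic and Poisson regression.

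Two cells $\omega,\omega'$ span a box with corners $(\omega'_V,\omega_{V^c})$, for $V\subseteq\{1,\dots,K\}$. For product weights $\nu$, let $z^\nu(\omega)$ be the probability, over $\omega'\sim\nu$, that all corners with $V\neq\emptyset$ are nonempty.

**Assumption 3 (Dense Panel).** Every empty cell has $z^\mu(\omega)\ge1/L$.

This holds trivially for complete panels. For two-way panels it asks that each empty cell be the fourth corner of a fixed fraction of rectangles whose other three corners are filled. For example, it holds with $L\ge20$ if every row and column is at least 55% full.

#### 3.2.1 What Is Left Unrestricted

The sizes $|\Omega_k|$, and hence the number of fixed effects, are arbitrary. Documents need not be independent, the model need not be correct, and prediction errors may follow any pattern. Predictions can be trained on a pilot sample, and the learner need not converge.

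### 3.3 The Estimator

#### 3.3.1 Building Intuition

Refitting the model on a sub-panel with about $1/h$ indices per dimension costs about $h^{-K}$ labels. Let $\Phi(h)$ be the expected result. We want $\Phi(0)$, and Taylor's formula expresses it through derivatives at $h=1$ and an integral of $h^{r-1}\Phi^{(r)}(h)$. We will see that deleting up to $r$ indices gives a bounded unbiased estimate of $\Phi^{(r)}(h)$. Drawing $h$ with density $rh^{r-1}$ then estimates the integral, and the expected cost is finite once $r>K$.

#### 3.3.2 The Quantity to Be Corrected

A small sub-panel may have too many empty cells to identify its fixed effects, so we stabilize the fit. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one below $1/(2L)$ and zero above $1/L$. Define
$$
s^\nu_\omega(a;\beta)=\begin{cases}s(D_\omega,a;\beta)&\text{if }o(\omega)=1,\\ \psi(z^\nu(\omega))\,a&\text{if }o(\omega)=0.\end{cases}
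$$
Let $a^\nu_\beta$ be the fixed effects fitted with this score and weights $\nu$, and let $\widehat a^\nu_\beta$ be the same fit to the predicted records. Lemma 2 shows that both are well defined. By Assumption 3, the stabilization vanishes at $\nu=\mu$, so $a^\mu_\beta=a_\beta$. Put
$$
f_\beta=o\,m(D,\widehat a^\mu_\beta;\beta),\qquad \widehat f_\beta=o\,m(\widehat D,\widehat a^\mu_\beta;\beta),
$$
$$
F_\beta(\nu)=\nu\big(o\,m(D,a_\beta^\nu;\beta)-f_\beta\big),\qquad \widehat F_\beta(\nu)=\nu\big(o\,m(\widehat D,\widehat a_\beta^\nu;\beta)-\widehat f_\beta\big).
$$
Then
$$
\Psi(\beta)=\mu(f_\beta)+F_\beta(\mu),\qquad \widehat F_\beta(\mu)=0. \tag{1}
$$
DSL estimates $\mu(f_\beta)$. The sub-panels estimate $F_\beta(\mu)$, with $\widehat F_\beta$ as a control variate.

#### 3.3.3 The Sub-panel Jackknife

A *sub-panel at scale $h$* is drawn as follows. Independently for each $k$, draw a Poisson$(1/h)$ number of indices from $\mu_k$. Experts code all nonempty cells in the product of these $K$ lists.

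Treat repeated indices as distinct points, and let $M$ be the total number of points. For a subset $A$ of the points, let $A_k$ be its part in dimension $k$, and let $\nu_A$ be the product of the empirical distributions of the $A_k$. Fix a smooth $\chi$ with $\chi(1)=1$ that vanishes outside $(1/2,2)$. For a function $F$ of product weights, define
$$
u(t)=\sum_A t^{-|A|}(1-1/t)^{M-|A|}\Big\{\prod_{k=1}^K\chi(th|A_k|)\Big\}F(\nu_A),\qquad \Delta_j=h^{-j}u^{(j)}(1). \tag{2}
$$
Terms with an empty $A_k$ are zero. Only subsets that omit at most $j$ points contribute to $\Delta_j$, so it is a jackknife with explicit weights.

Set $r=K+1$. One *round* draws two independent sub-panels. The first is at scale $1$ and gives $\Delta_0,\dots,\Delta_{r-1}$. The second is at a random scale with density $rh^{r-1}$ on $(0,1)$ and gives $\Delta_r$. The output of the round is
$$
T[F]=\sum_{j=0}^{r}\frac{(-1)^j}{j!}\Delta_j. \tag{3}
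$$

Run $B=\lfloor n/(2K+4)\rfloor$ independent rounds, and let $Z_b(\beta)=T_b[F_\beta-\widehat F_\beta]$. With $R_\omega$ the sampling indicator from Step 2, the estimated moment is
$$
\widehat\Psi(\beta)=\underbrace{\sum_\omega\mu(\omega)\Big\{\widehat f_\beta+\frac{R_\omega}{\pi_\omega}(f_\beta-\widehat f_\beta)\Big\}(\omega)}_{\text{DSL moment}}+\underbrace{\frac1B\sum_{b=1}^BZ_b(\beta)}_{\text{sub-panel correction}}. \tag{4}
$$
The estimator $\widehat\beta$ minimizes $\|\widehat\Psi\|$ over $\Theta$. Without fixed effects, $F_\beta=\widehat F_\beta=0$ and (4) is the DSL moment.

### 3.4 Statistical Guarantees

For a unit vector $c$, let $H=\partial\Psi(\beta^*)$, $v=H^{-\top}c$ and $\sigma^2=\operatorname{Var}\{v^\top\widehat\Psi(\beta^*)\}$. Let $\widehat v=\{\partial\widehat\Psi(\widehat\beta)\}^{-\top}c$, let $\bar Z$ be the mean of the $Z_b$, and put
$$
\widehat\sigma^2=\sum_\omega\frac{R_\omega(1-\pi_\omega)\mu(\omega)^2}{\pi_\omega^2}\big\{\widehat v^\top(f_{\widehat\beta}-\widehat f_{\widehat\beta})(\omega)\big\}^2+\frac1{B^2}\sum_b\big\{\widehat v^\top(Z_b-\bar Z)(\widehat\beta)\big\}^2 .
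$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $n\ge2K+4$.*

*(a) $\mathbb E\widehat\Psi(\beta)=\Psi(\beta)$ for every $\beta\in\Theta$. If each $\pi_\omega$ equals its lower limit, the expected number of expert labels is at most $n$.*

*(b) $\mathbb E\|\widehat\beta-\beta^*\|^2\le C\rho/n$.*

*(c) Along any sequence of problems with fixed $K,p,L,\Theta$ and $n\sigma\to\infty$,*
$$
\frac{c^\top(\widehat\beta-\beta^*)}{\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat\sigma}{\sigma}\xrightarrow{p}1 .
$$

By Proposition 1(b), the rate in (b) cannot be improved when $n\rho\ge1$. Thus the fixed effects cost at most a constant factor, however many there are. The condition in (c) holds, for example, when $\sigma^2$ is of order $\rho/n$ and $n\rho\to\infty$.

The usual two-phase argument extends the conclusion to a population parameter.

**Corollary 1.** *Let the corpus be random, and let the assumptions of Theorem 1 hold with fixed constants with probability tending to one. Suppose there are nonrandom $\theta,\tau,\sigma_0$ with $(c^\top\beta^*-\theta)/\tau\xrightarrow{d}\mathcal N(0,1)$, $\sigma/\sigma_0\xrightarrow{p}1$ and $n\sigma_0\to\infty$. Then $(c^\top\widehat\beta-\theta)/\sqrt{\tau^2+\sigma_0^2}\xrightarrow{d}\mathcal N(0,1)$.*

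### 3.5 Sparse Two-way Designs

Now let each of $N$ equally weighted documents have one level of each of two factors, in any pattern, with $d\ge3$ levels in total. Let $\mathcal A\subset\mathbb R^N$ be the span of the level indicators, and define $\Psi$ and $\beta^*$ as before.

**Theorem 2.** *Under Assumption 2, for every $\varepsilon\in(0,1/2)$ there are a nonadaptive design using at most $(\varepsilon^{-1}\log d)^{C\log(1/\varepsilon)}$ labels and an estimator with $\mathbb E\|\widehat\beta-\beta^*\|^2\le\varepsilon^2$.*

Consistency is therefore possible whenever $\log n/\log\log d\to\infty$. We do not obtain a root-$n$ rate in this setting, and we do not claim that the bound is optimal.

## 4 Practical Guide

### 4.1 Other Designs and Estimands

One-way effects with unequal group sizes fit Theorem 1. Take groups as rows, weighted by size. Take the number of columns to be a common multiple of the group sizes, and repeat each group's documents equally often along its row. Average partial effects can be appended to $\beta$ as additional moments, provided Assumption 2 continues to hold.

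### 4.2 Limitations

Our smoothness and boundedness conditions are stronger than those of Egami et al. (2024), and we use predictions fixed in advance in place of cross-fitting. Without fixed effects, their result remains the one to use. Our conditions exclude quantile regression and logistic fits with separation. Assumption 3 also fails if an entire line of the array is empty, such as a sender-receiver pair that is missing in all years.

The method recovers the fully coded estimate, including any incidental parameter bias that this estimate has. A round with $M$ points needs $O(M^{K+1})$ small fits for each value of $\beta$. We have not optimized the constants, which may be large, and we report no simulations.

## 5 Concluding Remarks

For smooth models with bounded curvature on dense panels, the expert labels needed to reach a given precision do not grow with the number of fixed effects. Researchers obtain this guarantee by coding some documents in small sub-panels. The best constant in Theorem 1 and the optimal rate for nonlinear models on sparse designs remain open.

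---

# Appendix

## A Theory of Sub-panel DSL

### A.1 Notation

Weights $\nu=\nu_1\otimes\cdots\otimes\nu_K$ are products of probability vectors, with zero entries allowed. Derivatives in $\nu$ are taken in directions of total mass zero, and their size is measured with the $\ell_1$ norm on each $\nu_k$.

Let $E_k$ average coordinate $k$ with respect to $\nu_k$. Define
$$
E_{|U}=\prod_{k\notin U}E_k,\qquad \Pi_U=\prod_{k\in U}(\mathrm{Id}-E_k)\prod_{k\notin U}E_k,\qquad \Pi^\nu=\sum_{U\in\mathcal U}\Pi_U .
$$
These are the operators of the Hoeffding decomposition. The $\Pi_U$ are idempotent and annihilate one another, and $E_{|U}=\sum_{V\subseteq U}\Pi_V$. Hence $\Pi^\nu$ is a projection onto $\mathcal A$, and $E_{|U}\Pi^\nu=E_{|U}$ for $U\in\mathcal U$. It is orthogonal in $L^2(\nu)$ when the weights are positive. As an operator on $\ell_\infty(\Omega)$, it has norm at most $C$, and so do its derivatives in $\nu$.

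### A.2 Smoothness of the Fixed Effects

**Lemma 1.** *Let $W$ be a set of empty cells on which $z^\nu\ge1/(2L)$. Let $w:\Omega\to[0,L]$ satisfy $w\ge1/L$ outside $W$. Then every $a\in\mathcal A$ satisfies*
$$
\nu(a^2)\le C\nu(wa^2),\qquad \|a\|_\infty\le C\|\Pi^\nu(wa)\|_\infty .
$$

**Proof.** Write $a_U=\Pi_Ua$ and $b=\|\Pi^\nu(wa)\|_\infty$. For $U\in\mathcal U$ we have $\|E_{|U}(wa)\|_\infty\le b$.

Fix $S\in\mathcal U$ and fix the values of the coordinates in $S$. On the resulting slice, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and seminorm given by $\nu$ on the remaining coordinates. Split $a=g+g'$, where $g$ is the sum of the $a_U$ with $U\supseteq S$. These components are orthogonal on the slice, because $a_U$ has mean zero in each coordinate of $U\setminus S$. Therefore $\|g\|^2=\sum_{U\supseteq S}\|a_U\|^2$.

*Coercivity.* Each component of $g$ is constant in some coordinate outside $S$, because $U$ is a proper subset. Thus, for $\omega$ in the slice and any $\omega'$,
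$$
\sum_{V\subseteq S^c}(-1)^{|V|}g(\omega'_V,\omega_{V^c})=0 .
$$
If all corners with $V\neq\emptyset$ are nonempty, this gives
$$
g(\omega)^2\le2^K\sum_{\emptyset\ne V\subseteq S^c}(og^2)(\omega'_V,\omega_{V^c}).
$$
For $\omega\in W$, that event has probability at least $1/(2L)$ over $\omega'\sim\nu$. Averaging over $\omega'$ and then over $\omega$ yields $\|g1_W\|^2\le2L4^K\|og\|^2$. Nonempty cells lie outside $W$, so
$$
\|g\|^2\le C\|g1_{W^c}\|^2\le C\langle wg,g\rangle. \tag{A.1}
$$
Taking $S=\emptyset$ proves the first claim.

*Induction over slices.* We have
$$
\langle wa,g\rangle=\sum_{U\supseteq S}\langle E_{|U}(wa),a_U\rangle\le2^{K/2}b\|g\|,\qquad |\langle wg',g\rangle|\le L\|g'\|\|g\| .
$$
With (A.1), this gives $\|g\|\le C(b+\|g'\|)$.

We now show by induction on $|S|$ that $\|a_U\|\le Cb$ for every $U\in\mathcal U$ containing $S$, on every slice that fixes $S$. If $S=\emptyset$, then $g'=0$ and the claim follows. Otherwise, each component $a_U$ of $g'$ has $|S\cap U|<|S|$. Its seminorm on the current slice equals its seminorm on the slice that fixes only $S\cap U$, which is at most $Cb$ by the induction hypothesis. Hence $\|g'\|\le Cb$ and $\|g\|\le Cb$, and orthogonality bounds each component of $g$.

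The induction has at most $K$ steps. Taking $S=U$ gives $\|a_U\|_\infty\le Cb$, and summing over $U$ completes the proof. □

**Lemma 2.** *Under Assumption 2(a) and (b), for every $\nu$ and $\beta\in\Theta$ the equation $\Pi^\nu s^\nu(a;\beta)=0$ has a unique solution $a^\nu_\beta\in\mathcal A$. On the support of $\nu$, it depends only on the records in that support. The solution and its derivatives in $(\nu,\beta)$ up to order $q$ are bounded by $C$ in sup norm. The same statements hold for $\widehat a^\nu_\beta$, and the same bounds hold for $f,\widehat f,F,\widehat F$ and $\Psi$.*

**Proof.** Let $W$ be the set of empty cells with $\psi(z^\nu)<1$. Any array $w$ of slopes or difference quotients of the functions $s^\nu_\omega$ satisfies the conditions of Lemma 1.

Two solutions satisfy $\Pi^\nu\{w(a-a')\}=0$, so they coincide. A solution also satisfies $\Pi^\nu(wa)=-\Pi^\nu s^\nu(0;\beta)$, so $\|a\|_\infty\le C$.

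For positive weights, the equation is the first-order condition for minimizing $\nu(\int_0^{a}s^\nu)$ over $\mathcal A$. This objective is strongly convex by Lemma 1, so a solution exists. For general weights, take a limit of these bounded solutions along positive weights. The restriction of the solution to the support of $\nu$ solves the same problem on that smaller array. Uniqueness there proves the claim about dependence on the records.

For the derivatives, put $G(a,\nu,\beta)=\Pi^\nu s^\nu(a;\beta)\in\mathcal A$. The function $z^\nu(\omega)$ is multilinear in $\nu_1,\dots,\nu_K$ with coefficients in $\{0,1\}$. So when $\|a\|_\infty\le C$, the derivatives of $G$ up to order $q$ are multilinear maps of norm at most $C$, with the sup norm on $\mathcal A$. By Lemma 1, $\partial_aG:\mathcal A\to\mathcal A$ is invertible, and its inverse has norm at most $C$.

The formula for $G$ extends to signed weights of total mass one. The implicit function theorem therefore applies at every $\nu$, including those with zero entries. Differentiate $G(a^\nu_\beta,\nu,\beta)=0$ a total of $j\le q$ times. The $j$th derivative of $a^\nu_\beta$ equals $-(\partial_aG)^{-1}$ applied to a sum of terms, each a derivative of $G$ applied to lower-order derivatives. The number of terms depends only on $j$, so induction gives the bounds. The remaining claims follow by the chain rule. □

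### A.3 The Jackknife Is Bounded and Unbiased

**Lemma 3.** *Suppose $F$ and its derivatives in $\nu$ up to order $2r$ are bounded by $C$. Then $\mathbb E\,T[F]=F(\mu)$ and $|T[F]|\le C$. For any set $\Omega'\subseteq\Omega$, a round samples $(K+2)\mu(\Omega')$ cells of $\Omega'$ in expectation, counted with multiplicity.*

**Proof.** For nonnegative vectors $y_k$ on $\Omega_k$ with total masses $|y_k|$, define
$$
\widetilde F(y_1,\dots,y_K)=\Big\{\prod_k\chi(|y_k|)\Big\}\,F\Big(\bigotimes_k y_k/|y_k|\Big),
$$
with value zero if some $y_k=0$. Normalization has bounded $\ell_1$ derivatives where $1/2\le|y_k|\le2$. So all partial derivatives of $\widetilde F$ up to order $2r$ are bounded by $C$.

*Boundedness.* Condition on a sub-panel at scale $h$. Let $\phi(x_1,\dots,x_M)$ be the value of $\widetilde F$ when point $i$ receives mass $x_i$. For $t\ge1$, equation (2) says that $u(t)$ is the expectation of $\phi$ when each $x_i$ independently equals $th$ with probability $1/t$ and zero otherwise. In a single coordinate, this expectation is the operator
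$$
\mathcal K_t\phi=\phi(0)+\frac{\phi(th)-\phi(0)}{t}=\phi(0)+h\int_0^1\phi'(\lambda th)\,d\lambda .
$$
It is an average, so it does not increase the sup norm. For $\ell\ge1$,
$$
\partial_t^\ell\mathcal K_t\phi=h^{\ell+1}\int_0^1\lambda^\ell\phi^{(\ell+1)}(\lambda th)\,d\lambda .
$$

By the product rule, $u^{(j)}(t)$ is a sum over tuples in $\{1,\dots,M\}^j$ that record which coordinate receives each derivative. A tuple with $e$ distinct entries involves a partial derivative of $\phi$ of order $j+e\le2r$ and contributes at most $Ch^{j+e}$. There are at most $j^jM^e$ such tuples. Hence
$$
|u^{(j)}(t)|\le Ch^j(1+Mh)^j\qquad(t\ge1,\ 0\le j\le r). \tag{A.2}
$$

Now let $h\le1$. Suppose some dimension has more than $2/h+r$ points. Then every $A$ that omits at most $r$ points has $h|A_k|>2$ in that dimension, so $\Delta_j=0$. Otherwise $Mh\le K(2+r)$, and (A.2) gives $|\Delta_j|\le C$. Thus $|T[F]|\le C$.

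*Unbiasedness.* Let $\Phi(h)$ be the expectation of $\widetilde F$ for a sub-panel at scale $h$ whose points each have mass $h$. Retaining Poisson points with probability $1/t$ produces a sub-panel at scale $th$, so $\mathbb E\,u(t)=\Phi(th)$.

The bound (A.2) is integrable, so we may differentiate under the expectation. It follows that $\Phi$ is $r$ times continuously differentiable on $(0,\infty)$, with $\Phi^{(j)}(h)=\mathbb E\Delta_j$ at scale $h$. In particular, $\Phi^{(r)}$ is bounded on $(0,1]$. By the law of large numbers and bounded convergence, $\Phi(h)\to F(\mu)$ as $h\to0$. Taylor's formula about $1$, in the limit as its endpoint tends to zero, gives
$$
F(\mu)=\sum_{j=0}^{r-1}\frac{(-1)^j}{j!}\Phi^{(j)}(1)+\frac{(-1)^r}{r!}\int_0^1\Phi^{(r)}(h)\,rh^{r-1}\,dh=\mathbb E\,T[F].
$$

*Cost.* The $K$ lists are independent, so a sub-panel at scale $h$ contains $h^{-K}\mu(\Omega')$ cells of $\Omega'$ in expectation. Finally, $1+\int_0^1h^{-K}rh^{r-1}dh=K+2$. □

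### A.4 Proofs of Theorem 1 and Corollary 1

**Part (a).** The DSL term in (4) has expectation $\mu(f_\beta)$. By Lemmas 2 and 3, $\mathbb EZ_b(\beta)=F_\beta(\mu)-\widehat F_\beta(\mu)$. Equation (1) then gives unbiasedness. Steps 2 and 3 each use at most $n/2$ labels in expectation.

**Part (b).** Write $\widehat\Psi-\Psi=\sum_i\xi_i$, a sum of independent centered functions of $\beta$. Let $\|\cdot\|_*$ be the largest sup norm on $\Theta$ of a derivative of order at most $p+1$. There are two kinds of terms.

*Document terms.* These are $\mu(\omega)(R_\omega/\pi_\omega-1)(f-\widehat f)(\omega)$. They vanish if $\pi_\omega=1$ or the prediction is correct. Otherwise their norm is at most $C\mu(\omega)/\pi_\omega\le C/n$, and their expected squared norm is at most $C\mu(\omega)/n$.

*Sub-panel terms.* These are $(Z_b-\mathbb EZ_b)/B$. The coefficients in $T$ do not depend on $\beta$, and $q=2r+p+1$. Applying Lemma 3 to each derivative in $\beta$ gives $\|Z_b\|_*\le C$. If every document in the round is predicted correctly, then $F_\beta(\nu_A)=\widehat F_\beta(\nu_A)$ for all $A$ by Lemma 2, so $Z_b=0$. By Lemma 3, the contrary event has probability at most $(K+2)\rho$. Hence $\mathbb E\|Z_b\|_*^2\le C\rho$.

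Together, these bounds give
$$
\max_i\|\xi_i\|_*\le C/n,\qquad \sum_i\mathbb E\|\xi_i\|_*^2\le C\rho/n. \tag{A.3}
$$
Put $\delta=\sup_\Theta\{\|\widehat\Psi-\Psi\|+\|\partial\widehat\Psi-\partial\Psi\|\}$. The Sobolev space $H^{p+1}(\Theta)$ embeds in $C^1(\Theta)$, and independent centered terms are orthogonal in expectation in this Hilbert space. Therefore
$$
\mathbb E\delta^2\le C\sum_i\mathbb E\|\xi_i\|^2_{H^{p+1}}\le C\rho/n .
$$
Since $\|\widehat\Psi(\widehat\beta)\|\le\|\widehat\Psi(\beta^*)\|\le\delta$, Assumption 2(c) gives $\|\widehat\beta-\beta^*\|\le L\|\Psi(\widehat\beta)\|\le2L\delta$. This proves (b).

**Part (c).** Assumption 2(c) implies $\|H^{-1}\|\le L$. By (A.3), $\sigma\le Cn^{-1/2}$, so $n\to\infty$. With probability tending to one, $\widehat\beta$ is interior and $\partial\widehat\Psi(\widehat\beta)$ is invertible. The first-order condition then forces $\widehat\Psi(\widehat\beta)=0$. The second derivatives of $\Psi$ are bounded, so
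$$
0=\widehat\Psi(\beta^*)+H(\widehat\beta-\beta^*)+O(\delta^2).
$$
It follows that
$$
c^\top(\widehat\beta-\beta^*)=-\sum_iv^\top\xi_i(\beta^*)+O_p(1/n).
$$
Each summand is at most $C/n=o(\sigma)$ in absolute value, and the remainder is $o_p(\sigma)$. The Lindeberg theorem gives the normal limit.

Let $\widetilde\sigma^2$ be the formula for $\widehat\sigma^2$ with $v,\beta^*,\mathbb EZ_b$ in place of $\widehat v,\widehat\beta,\bar Z$. It has mean $\sigma^2$ and is a sum of independent nonnegative terms bounded by $C/n^2$. Its variance is therefore at most $C\sigma^2/n^2=o(\sigma^4)$, and $\widetilde\sigma/\sigma\xrightarrow{p}1$.

Both $\widehat\sigma$ and $\widetilde\sigma$ are Euclidean norms. The quantities $\widehat v-v$, $\widehat\beta-\beta^*$ and $(\bar Z-\mathbb EZ_b)(\beta^*)$ are $O_p(n^{-1/2})$. The triangle inequality and the derivative bounds give
$$
|\widehat\sigma-\widetilde\sigma|\le O_p(n^{-1/2})\Big\{\sum_\omega\frac{R_\omega(1-\pi_\omega)\mu(\omega)^2}{\pi_\omega^2}+\frac1B\Big\}^{1/2}.
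$$
The expression in braces has mean at most $C/n$. The difference is thus $O_p(1/n)=o_p(\sigma)$, which completes the proof. □

**Proof of Corollary 1.** Part (c) holds along every admissible deterministic sequence of corpora. By a subsequence argument, the conditional characteristic function of $c^\top(\widehat\beta-\beta^*)/\sigma_0$ given the corpus converges in probability to $e^{-t^2/2}$, uniformly on compact sets. The variable $(c^\top\beta^*-\theta)/\tau$ is a function of the corpus. So the two variables converge jointly to independent standard normals, and the claim follows. □

### A.5 Examples

Consider the loss $b(x^\top\beta+a)-y(x^\top\beta+a)$, where $b(\eta)$ is $\eta^2/2$, $\log(1+e^\eta)$ or $e^\eta$. These give linear, logistic and Poisson regression. Suppose that:

1. the true and predicted $(x,y)$ are uniformly bounded;
2. the fully coded fit exists, $\beta^*$ is a fixed distance inside $\Theta$, and $|x^\top\beta^*+a_{\beta^*}|\le A$ on nonempty cells for a known constant $A$;
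3. $\mu\{o(x^\top e-g)^2\}\ge\kappa>0$ for all unit vectors $e$ and all $g\in\mathcal A$.

Choose a smooth $\widetilde b$ that agrees with $b$ on $[-A-1,A+1]$ and whose second derivative is positive everywhere and constant on each tail. Set $s=\widetilde b'(x^\top\beta+a)-y$ and $m=xs$. Assumption 2(a) and (b) then hold.

The fully coded fit is a stationary point of the modified convex loss, so the target is unchanged. Along a direction $(e,g)$ with $\|e\|=1$, the second derivative of this loss is at least $\kappa\inf\widetilde b''$, by condition 3. Minimizing over the fixed effects preserves this strong convexity in $\beta$. The gradient of the profiled loss is $\Psi$, so Assumption 2(c) holds too. The resulting $L$ depends only on $\Theta$ and the constants in conditions 1–3.

### A.6 Proof of Proposition 1

**Part (a).** Let the observed regressor be $x=1$ in half of the columns and $x=-1$ in the rest. Predict $y=1$ exactly when $x=1$. Describe a row by its fractions of ones in the two halves, and arrange the ones uniformly at random within each half, independently across rows. We use three row types:

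| Type | Fractions of ones | Row effect | Slope |
|---|---|---|---|
| $+$ | $(0.9,\ 0.5)$ | $\log3$ | $\log 3$ |
| $-$ | $(0.5,\ 0.1)$ | $-\log3$ | $\log3$ |
| $0$ | $(0.7,\ 0.3)$ | $0$ | $\log(7/3)$ |

Select $I/2$ rows whose expected numbers of labels are each at most $2n/I$. Under the first distribution, all rows have type $0$, and $\beta^*=\log(7/3)$. Under the second, each selected row independently has type $+$ or $-$ with equal probability, and the other rows have type $0$.

The symmetry $(x,y)\mapsto(-x,1-y)$ shows that types $+$ and $-$ have the same profiled loss. Under the second distribution, $\beta^*$ therefore minimizes the average of two fixed, smooth, strictly convex functions with minimizers $\log3$ and $\log(7/3)$. It is a fixed number strictly between them. The fitted indices take finitely many fixed values, so they are bounded.

A single label from a selected row has the same law under both distributions. The probability that some selected row receives two or more labels is at most $(I/2)(2n/I)^2/2\le1/4$. The laws of the observed data are thus within total variation distance $1/4$, and Le Cam's two-point bound proves the claim.

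**Part (b).** Predict zero for every document. Draw labels independently with success probability $p_0=\rho/4$ or $p_1=p_0\{1+(n\rho)^{-1/2}\}\le\rho/2$. Each new label contributes at most $(p_1-p_0)^2/\{p_0(1-p_0)\}\le1/(2n)$ to the Kullback–Leibler divergence. By the chain rule, the total divergence is at most $1/2$ for any adaptive procedure, so the total variation distance is at most $1/2$.

As the corpus grows, its proportion concentrates at $p_0$ or $p_1$, and its error rate is at most $\rho$ with probability tending to one. Since $p_1-p_0=\sqrt{\rho/n}/4$, Le Cam's bound gives the claim. □

### A.7 Proof of Theorem 2

Let $P$ be the orthogonal projection onto $\mathcal A$, and let $|P|$ be its entrywise absolute value. View documents as the edges of a bipartite multigraph on the $d$ levels, oriented from the first factor to the second. Then $P$ is the transfer current matrix of this graph.

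We use the theorem of Schild, Rao, and Srivastava (2018). For any weighted graph on $d$ vertices, the entrywise absolute value of the symmetrized transfer current matrix has spectral norm $O(\log^2d)$. Merging parallel edges into one weighted edge leaves this norm unchanged, and connected components form separate blocks. Hence $\lambda=1+\||P|\|_{\mathrm{op}}\le C\log^2d$.

*A fixed-point equation.* Write $\|y\|^2=N^{-1}\sum_iy_i^2$ for $y\in\mathbb R^N$. Fix $\beta$ and put $G_i(y)=y-s(D_i,y;\beta)/L$. Each $G_i$ is Lipschitz with constant $\gamma=1-L^{-2}$, and $|G_i(0)|\le1$. The vector $a=a_\beta$ solves $a=PG(a)$. By contraction, $\|a\|\le L^2$ and $\|a_\beta-a_{\beta'}\|\le C\|\beta-\beta'\|$. In particular, $\Psi$ is Lipschitz with constant $C$.

*A randomized iteration.* The vector $w=(\lambda\,\mathrm{Id}-|P|)^{-1}\mathbf 1$ is positive, and $t=|P|w$ satisfies $0<t_i\le\lambda w_i$. Define random variables $A_k(i)$ recursively, starting from $A_0(i)=0$. Draw $j$ with probability $|P_{ij}|w_j/t_i$, obtain its label, generate a fresh copy of $A_{k-1}(j)$, and record
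$$
\operatorname{sign}(P_{ij})\,\frac{t_i}{w_j}\,G_j(A_{k-1}(j)).
$$
Let $A_k(i)$ be the mean of $M$ independent records of this kind.

Put $e_k^2=N^{-1}\sum_i\mathbb E\{A_k(i)-a_i\}^2$. Since $\mathbb EA_k=P\,\mathbb EG(A_{k-1})$, the bias has norm at most $\gamma e_{k-1}$. Write $g_j=\mathbb E\,G_j(A_{k-1}(j))^2$. The average variance is at most
$$
\frac1{NM}\sum_{i,j}\frac{t_i|P_{ij}|g_j}{w_j}\le\frac{\lambda^2}{NM}\sum_jg_j\le\frac{C\lambda^2}{M}(1+e_{k-1}^2),
$$
where the first inequality uses $t\le\lambda w$ twice and the symmetry of $|P|$.

For $\eta\in(0,1/2)$, take $M=\lceil C\lambda^2/\eta^2\rceil$ with $C$ large enough. Then
$$
e_k^2\le\tfrac12(1+\gamma^2)e_{k-1}^2+\eta^2,
$$
so $e_k^2\le C\eta^2$ at $k=\lceil C\log(1/\eta)\rceil$.

*Estimating the coefficient.* Let $\widehat\Psi(\beta)$ be the mean of $\lceil\eta^{-2}\rceil$ independent copies of $m(D_i,A_k(i);\beta)$, with $i$ uniform. Since $m$ is Lipschitz in $a$, we have $\mathbb E\|\widehat\Psi(\beta)-\Psi(\beta)\|^2\le C\eta^2$. The sampled documents do not depend on $\beta$ or on the labels, so one nonadaptive sample serves for all $\beta$.

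Take a grid in $\Theta$ with mesh $\varepsilon'$ and at most $C\varepsilon'^{-p}$ points, and set $\eta=\varepsilon'^{\,1+p/2}$. The largest error $\delta$ of $\widehat\Psi$ on the grid satisfies $\mathbb E\delta^2\le C\varepsilon'^2$. Let $\widehat\beta$ minimize $\|\widehat\Psi\|$ over the grid. Assumption 2(c) and the Lipschitz bound on $\Psi$ give $\|\widehat\beta-\beta^*\|\le C(\delta+\varepsilon')$.

Choosing $\varepsilon'$ to be a small enough constant multiple of $\varepsilon$ gives the stated error. The number of labels is at most $\lceil\eta^{-2}\rceil M^{k+1}\le(\varepsilon^{-1}\log d)^{C\log(1/\varepsilon)}$. □
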